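\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Estimation of the Weibull tail-coefficient\\ under unknown symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Weibull tail-coefficient $\theta$ of a nonnegative random variable can be estimated when every observation is corrupted by an additive error of which only the symmetry is known. The error may be so heavy-tailed that the upper order statistics carry no information, and the latent distribution need not be identifiable. A single estimator, based on a linear program, is strongly consistent for all Weibull tails and all symmetric errors. On classes with second order parameter $\rho\in(-1,0)$, we find the minimax rate for every $\theta$. When $|\rho|<\theta$ and $\theta\neq1$, we find the exact asymptotic minimax risk. The noise then costs as much as reducing the sample size from $n$ to $\sqrt n$ if $\theta>1$, and to $n^{c(\theta)/\log\log n}$, with an explicit $c(\theta)$, if $\theta<1$.\\

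\noindent{\bf Keywords}: Weibull tail-coefficient, extreme-values, measurement error, minimax risk, weighted polynomials.
\end{abstract}

\section{Introduction}

A distribution function $F$ has a Weibull tail with coefficient $\theta>0$ when $H=-\log(1-F)$ is regularly varying at infinity with index $1/\theta$. The gamma, half-normal and Benktander~II laws are examples, and $\theta$ governs the extrapolation to their extreme quantiles.

The usual estimators read $\theta$ from the top of the sample, through the records~\cite{Berred} or the $k_n$ upper order statistics~\cite{Bro,Girard}. Gardes and Girard~\cite{GG} proved the asymptotic normality of general linear combinations of log-spacings, with $k_n=o(\log^2n)$. Bias-reduced versions and other variants are studied in~\cite{DGGG,HCG}. Mercadier and Soulier~\cite{MS} showed that logarithmic rates of convergence are the best possible in the minimax sense.

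These methods require that the largest observations be produced by the variable of interest. This fails when claim amounts, durations or concentrations are recorded with errors whose tail is heavier than their own. Here we observe
\begin{equation}
\label{model}
Y_i=X_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where all the $X_i$ and $\xi_i$ are independent, $X_i\geq0$ has a Weibull tail-distribution $F$, and $\xi_i$ has an unknown distribution $G$, symmetric about $0$. There are no replicates and no validation sample, and $G$ need not have any moment. Neither the sign condition nor the symmetry can simply be dropped, since signal and noise could then be exchanged. Even with both, $F$ is not identifiable, because a bounded symmetric summand can be moved from $X_i$ to $\xi_i$. We prove that $\theta$ can nevertheless be estimated, and we determine what the noise costs.

Earlier results on extremes with measurement errors concern, for instance, errors that are lighter-tailed than a Pareto type signal~\cite{KK}, or distributions with a finite endpoint~\cite{GT,Qi}. The closest works are those of Delaigle and Hall~\cite{DH} and of Florens, Simar and Van Keilegom~\cite{FSV}. They use the fact that a symmetric error does not change the phase of the characteristic function near the origin, in order to estimate the latent distribution or its boundary under additional identifiability assumptions. We know of no previous identification result for $\theta$ in model~(\ref{model}).

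Delaigle and Hall select the distribution of smallest variance among those that fit the empirical phase. We borrow this idea and replace the variance by a moment of order $\log n$. Put $L=\log n$, $N=\lceil L\rceil$ and $\eps_n=n^{-1/2}L$. Let $\cC_n$ be the set of distributions $F'$ on $[0,\infty)$ such that
\begin{equation}
\label{defC}
\max_{1\leq k\leq n}\left|\frac1n\sum_{i=1}^n\int\sin\left(\frac kn(Y_i-x)\right)dF'(x)\right|<\eps_n .
\end{equation}
Writing $\|F'\|_j=(\int x^jdF')^{1/j}$, choose $\hat F_n\in\cC_n$ with $\|\hat F_n\|_N\leq1+\inf_{F'\in\cC_n}\|F'\|_N$. This amounts to solving a linear program approximately. Since $\cC_n$ is weakly open, a measurable choice can be made among the finitely supported laws with rational atoms and masses. For $m\geq1$, the function
$$
\Lambda_m(\theta)=\frac1{3m}\log\Gamma(1+3m\theta)-\frac1m\log\Gamma(1+m\theta)
$$
is an increasing bijection of $[0,\infty)$. With $m_n=2\lfloor L/(16\log L)\rfloor+1$, the estimator is
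\begin{equation}
\label{deftheta}
\hat\theta_n=\Lambda_{m_n}^{-1}\left(\log\|\hat F_n\|_{3m_n}-\log\|\hat F_n\|_{m_n}\right),
\end{equation}
and $\hat\theta_n=1$ whenever this is undefined.

Section~\ref{main} gives its consistency and the minimax rates. Section~\ref{comp} compares noisy and direct observations and gives the exact minimax risk. Section~\ref{proofs} contains the proofs.

\section{Consistency and rates of convergence}
\label{main}

Let $Q(t)=\inf\{x:H(x)\geq t\}$. The Weibull tail property reads
\begin{description}
\item[(A.1)] $Q(t)=t^\theta\ell(t)$, with $\ell$ slowly varying at infinity.
\end{description}
Rates of convergence require a bound on the variations of $\ell$:
\begin{description}
\item[(A.2)] $\sup_{1\leq\lambda\leq2}|\log(\ell(\lambda t)/\ell(t))|=O(b(t))$, where $b$ is positive, tends to $0$, and is regularly varying with index $\rho\leq0$.
\end{description}
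This is weaker than the second order condition of~\cite{GG}.

\begin{Theo}
\label{thcons}
In model~(\ref{model}), suppose {\bf (A.1)} holds and let $G$ be any symmetric distribution. Then $\hat\theta_n\to\theta$ almost surely. If {\bf (A.2)} also holds, then almost surely
$$
\hat\theta_n-\theta=O\left(b(m_n)+1/Q(m_n)\right).
$$
\end{Theo}
In particular, the law of $Y_1$ determines $\theta$. The extreme quantiles $x_p=Q(\log(1/p))$ of the unobserved variable can be recovered as well. Let
$$
\hat x_p=\|\hat F_n\|_{m_n}\,\Gamma(1+m_n\hat\theta_n)^{-1/m_n}\,(\log(1/p))^{\hat\theta_n}.
$$
\begin{Coro}
\label{coquant}
Suppose {\bf (A.1)} and {\bf (A.2)} hold with $\rho<0$. If $p_n\to0$ and $\log(1/p_n)=O(\log^Kn)$ for some $K$, then $\hat x_{p_n}/x_{p_n}\to1$ almost surely, for every symmetric $G$.
\end{Coro}

To discuss optimality, fix a compact interval $\Theta\subset(0,\infty)$ with nonempty interior, and constants $A,B>0$, $\rho<0$ and $\delta_0\in(0,1]$. Characteristic functions are denoted by $\varphi$. Let $\cF$ and $\cG$ be the classes defined respectively by
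\begin{description}
\item[(A.3)] $F$ is carried by $[0,\infty)$ and, for some $\theta\in\Theta$ and $|\kappa|\leq B$,
$$
|\log Q(t)-\theta\log t-\kappa|\leq At^\rho\quad\mbox{for all }t\geq2;
$$
\item[(A.4)] $G$ is symmetric and $\varphi_G\geq1/2$ on $[0,\delta_0]$.
\end{description}
Condition {\bf (A.4)} only bounds the scale of the noise: every symmetric law satisfies it for some $\delta_0$. For positive functions $v_n$ on $\Theta$, the normalized minimax risk is
$$
R_n(v_n)=\inf_{\theta_n^*}\ \sup_{F\in\cF,\,G\in\cG}\ \frac{\E|\theta_n^*-\theta|}{v_n(\theta)},
$$
where $\theta_n^*$ ranges over all estimators based on $Y_1,\dots,Y_n$. Let $\tilde\theta_n$ be the average of the infimum and the supremum of the coefficients of the members of $\cF\cap\cC_n$, and $\tilde\theta_n=\min\Theta$ if this set is empty. It is measurable because~(\ref{defC}) is an open condition on the data.

\begin{Theo}
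\label{thrate}
Define
$$
U_n(\theta)=\frac{\log n}{1+(1-\theta)_+\log\log n},\qquad v_n(\theta)=U_n(\theta)^{-\min(|\rho|,\theta)}.
$$
Then $\limsup R_n(v_n)<\infty$, and this rate is attained by $\tilde\theta_n$. If $|\rho|<1$ or $|\rho|\leq\min\Theta$, then also $\liminf R_n(v_n)>0$.
\end{Theo}
Without noise, the minimax rate is $(\log n)^\rho$. For $|\rho|<1$ there are thus three regimes. If $\theta\geq1$, the noise does not affect the rate. If $|\rho|\leq\theta<1$, it costs a power of $\log\log n$. If $\theta<|\rho|$, the exponent saturates at $\theta$, because of the bounded symmetric summands mentioned above. When $\theta<1$, the bound of Theorem~\ref{thcons} is of the minimax order, although $\hat\theta_n$ uses none of $\Theta,A,B,\rho,\delta_0$.

\section{Comparison of noisy and direct observations}
\label{comp}

Paragraph~\ref{paros} shows that the upper order statistics cannot be used in model~(\ref{model}). Paragraph~\ref{parexact} gives the exact price of the noise, and Paragraph~\ref{pargauss} shows that the $\log\log n$ loss also occurs with a known Gaussian error.

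\subsection{Upper order statistics}
\label{paros}

\begin{Prop}
\label{propos}
For every $a\in(0,1)$, there is a Student distribution $G$ with the following property. For any $F$ on $[0,\infty)$ satisfying {\bf (A.1)}, the total variation distance between the law of the $\lfloor n^a\rfloor$ largest $Y_i$ and that of the $\lfloor n^a\rfloor$ largest $\xi_i$ tends to $0$.
\end{Prop}
With this noise, no function of these order statistics is consistent for $\theta$, even if $G$ is known. This applies to the estimators of~\cite{GG}, whatever their weights.

\subsection{Exact minimax risk}
\label{parexact}

Let $z=3.591\ldots$ be the solution of $z\log z=1+z$, and put
$$
T_n(\theta)=\left\{
\begin{array}{ll}
\dfrac{\log n}2&\mbox{if }\theta>1,\\[3mm]
\dfrac{\gamma_\theta}{2(1-\theta)}\,\dfrac{\log n}{\log\log n}&\mbox{if }\theta<1,
\end{array}\right.
\qquad
\gamma_\theta=\frac{\sqrt\pi\;\Gamma\left(\frac1{2\theta}\right)}{2\,\Gamma\left(\frac1{2\theta}+\frac12\right)}.
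$$
\begin{Theo}
\label{thexact}
If $|\rho|<\min\Theta$ and $1\notin\Theta$, then
$$
\lim_{n\to\infty}R_n(T_n^\rho)=z|\rho|A,
$$
and this limit is attained by $\tilde\theta_n$. If the $X_i$ are observed without noise, the same limit holds with $\log n$ in place of $T_n$.
\end{Theo}
The last assertion is elementary and is included only as a benchmark; see~\cite{MS} for the noise-free problem. The proof shows that $T_n(\theta)$ is a horizon. The noisy sample locates the tail of $F$ down to probabilities $\exp(-(1+o(1))T_n(\theta))$ and, for the least favourable noise, no further. Hence $n$ noisy observations are worth $\exp(T_n(\theta))$ direct ones. This is $\sqrt n$ for $\theta>1$, and $n^{1/\log\log n}$ for Gaussian type tails, since $\gamma_{1/2}=1$.

Table~\ref{tab} summarizes these results, which are asymptotic only. We have not determined the exact constant when $\theta=1$ or $\theta\leq|\rho|$, nor the optimal rate when both $|\rho|\geq1$ and $|\rho|>\theta$.

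\subsection{Known Gaussian noise}
\label{pargauss}

\begin{Prop}
\label{propgauss}
If $\min\Theta<1/2$ and $G$ is known to be standard Gaussian, then
$$
\liminf_{n\to\infty}\left(\frac{\log n}{\log\log n}\right)^{|\rho|}\inf_{\theta_n^*}\ \sup_{F\in\cF}\E|\theta_n^*-\theta|>0.
$$
\end{Prop}
For $|\rho|\leq\theta<1/2$, an arbitrary unknown symmetric error is therefore no worse, in rate, than a known Gaussian one.

\section{Proofs}
\label{proofs}

Throughout, $n$ is large, $c$ and $C$ are positive constants which may change from line to line, and $E,E'$ are independent standard exponential variables. Recall that $Q(E)$ has law $F$, and that $Q(t)\leq x$ if and only if $1-F(x)\leq e^{-t}$. Given two distributions $F_1,F_2$ on $[0,\infty)$, we write $D=X_1-X_2$, where $X_1$ and $X_2$ are now independent variables with these laws.

Three ideas are classical. The growth of moments reflects a Weibull tail~\cite{VGNA}. Extrapolating a characteristic function from low frequencies leads to powers of $\log n/\log\log n$~\cite{Meister,GLL}. Lower bounds can be obtained by matching moments through duality~\cite{LNS,WY}.

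We also use two results on weighted polynomials. Let $\theta<1$, $\tau=1/\theta$ and $\gamma=\gamma_\theta$. This constant is the one for which the equilibrium measure of the weight $\exp(-\gamma|v|^\tau)$ has support $[-1,1]$.
\begin{description}
\item[(P.1)] (Lubinsky and Saff~\cite{LS}; see also~\cite{ST}, Chapter~VI.) Every continuous function on $\mathbb R$ that vanishes outside $(-1,1)$ is the uniform limit on $\mathbb R$ of a sequence $P_k(v)\exp(-k\gamma|v|^\tau)$, with $P_k$ a polynomial of degree at most $k$.
\item[(P.2)] (Mhaskar and Saff~\cite{MhS}; see~\cite{ST}, Sections~III.2 and~IV.5.) Every polynomial $P$ of degree at most $m$ satisfies
$$
|P(v)|\leq e^{m\Phi(v)}\max_{|u|\leq1}|P(u)|e^{-m\gamma|u|^\tau},\qquad v\geq0.
$$
Here $\Phi$ depends only on $\tau$ and is continuous and increasing, with $\Phi(v)=\gamma v^\tau$ on $[0,1]$, $\Phi(v)<\gamma v^\tau$ for $v>1$, and $\Phi(v)=\log v+O(1)$ at infinity.
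\end{description}

\subsection{Lemmas for the upper bounds}

The first lemma shows that the difference of two members of $\cC_n$ is almost symmetric at low frequencies.

\begin{Lem}
\label{lemconf}
Let $\delta\in(0,1]$ be such that $|\varphi_Y|\geq1/4$ on $[0,\delta]$. There is an event $\Omega_n$, of probability at least $1-4ne^{-L^2/4}$, on which $F\in\cC_n$ and all $F_1,F_2\in\cC_n$ with $\E|D|\leq\sqrt n$ satisfy
\begin{equation}
\label{sym}
\sup_{|s|\leq\delta}|\E\sin(sD)|\leq65\,\eps_n .
\end{equation}
\end{Lem}
\proof
Let $\Omega_n$ be the event that the empirical characteristic function differs from $\varphi_Y$ by less than $\eps_n$ at all points $k/n$, $1\leq k\leq n$. Hoeffding's inequality bounds its probability. Since $\varphi_Y\bar\varphi_F=\varphi_G|\varphi_F|^2$ is real, $F\in\cC_n$ on $\Omega_n$. On the same event and at the same points, $|\im(\varphi_Y\bar\varphi_{F_i})|\leq2\eps_n$, whence
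$$
|\varphi_Y|^2\,|\im(\varphi_{F_1}\bar\varphi_{F_2})|=|\im\{(\varphi_{F_1}\bar\varphi_Y)(\varphi_Y\bar\varphi_{F_2})\}|\leq4\eps_n .
$$
Thus $|\E\sin(sD)|\leq64\eps_n$ at the grid points of $[0,\delta]$. This function of $s$ is odd and has Lipschitz constant at most $\E|D|$.
\CQFD

\noindent The next lemma turns~(\ref{sym}) into a comparison of moments.

\begin{Lem}
\label{lemodd}
Suppose (\ref{sym}) holds. Let $\max(N/\delta,e\|D\|_N)\leq S<\infty$ and let $j\leq N$ be odd.
\begin{enumerate}
\item[(i)] We have $|\E D^j|\leq66\,\eps_n(2S)^j$.
\item[(ii)] If $\|F_1\|_j\geq2\,\E X_2$ and $(4S/\|F_1\|_j)^j\leq n^{2/5}$, then
$$
\big|\,\|F_1\|_j-\|F_2\|_j\big|\leq\max(\E X_1,\E X_2)+66Ln^{-1/10}\|F_1\|_j .
$$
\end{enumerate}
\end{Lem}
\proof
(i) Write $(\arcsin u)^j=\sum_la_lu^l$. Only odd $l$ occur, $a_l\geq0$, and $\sum a_l=(\pi/2)^j$. Let $\Pi(y)=\sum_{l\leq N}a_l\sin^ly$. For odd $l$, $\sin^ly$ is a combination of the $\sin(ky)$, $1\leq k\leq l$, whose coefficients have absolute sum $1$. As $N/S\leq\delta$, we get $|\E\Pi(D/S)|\leq65\eps_n(\pi/2)^j$. Moreover,
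$$
|y^j-\Pi(y)|\leq2(\pi/2)^j|y|^N\quad\mbox{for all real }y.
$$
For $|y|\leq1$ this follows from $y=\arcsin(\sin y)$, and for $|y|>1$ from $|\Pi|\leq(\pi/2)^j$. Finally, $2\E|D/S|^N\leq2/n\leq\eps_n$.

(ii) Let $a=\|D_+\|_j$ and $a'=\|D_-\|_j$. The inequalities of Jensen and Minkowski give
$$
\|F_1\|_j-\E X_2\leq a\leq\|F_1\|_j,\qquad\|F_2\|_j-\E X_1\leq a'\leq\|F_2\|_j .
$$
In particular $a\geq\|F_1\|_j/2$. By~(i), $a^{j-1}|a-a'|\leq|a^j-a'^j|=|\E D^j|\leq66Ln^{-1/10}a^j$, and the result follows.
\CQFD

\noindent The moments are in turn related to $\theta$.

\begin{Lem}
\label{lemmom}
Let $\omega_j=\sup\{|\log(\ell(t)/\ell(j\theta))|:j\theta/2\leq t\leq2j\theta\}$. Under {\bf (A.1)}, as $j\to\infty$,
$$
\left|\log\|F\|_j-j^{-1}\log\Gamma(1+j\theta)-\log\ell(j\theta)\right|\leq\omega_j+O(e^{-cj}).
$$
In particular $\|F\|_j\asymp Q(j)$. Both statements hold uniformly on $\cF$.
\end{Lem}
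\proof
Let $Z$ be a gamma variable with shape $1+j\theta$, and $M=(\ell(Z)/\ell(j\theta))^j$. Then $\|F\|_j^j=\Gamma(1+j\theta)\ell(j\theta)^j\,\E M$. Outside the event $\mathcal B=\{Z\notin[j\theta/2,2j\theta]\}$, of probability $O(e^{-cj})$, we have $|\log M|\leq j\omega_j$. It remains to see that $\E(M;\mathcal B)$ is exponentially small.

Given a small $\eta>0$, Potter's bounds (\cite{BGT}, Theorem~1.5.6) provide $t_1$ such that $M\leq e^{\eta j}\max(Z/(j\theta),j\theta/Z)^{\eta j}$ when $Z\geq t_1$ and $j$ is large. By Stirling's formula, $\E(M^2;Z\geq t_1)=O(e^{C\eta j})$, with $C$ independent of $\eta$. For $\eta$ small enough, the Cauchy--Schwarz inequality shows that $\E(M;\mathcal B,Z\geq t_1)$ is exponentially small. So is $\E(M;Z<t_1)$, which is at most $Q(t_1)^j/(\Gamma(1+j\theta)\ell(j\theta)^j)$. On $\cF$, any $t_1\geq2$ with $2At_1^\rho\leq\eta$ is suitable, and all the bounds are uniform.
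\CQFD

\noindent We shall use two consequences of Stirling's formula for the digamma function. First, $\Lambda_m'\to\log3>1$ as $m\to\infty$, uniformly on sets bounded away from $0$. Second, the derivative of $\theta\mapsto m^{-1}\log\Gamma(1+m\theta)$ is $O(\log m)$ on compact subsets of $(0,\infty)$.

\begin{Lem}
\label{lemrate}
Fix $\delta$, and let $v_n$ be as in Theorem~\ref{thrate}. Uniformly over the $F_1,F_2\in\cF$ satisfying (\ref{sym}), with parameters $(\theta_i,\kappa_i)$,
$$
\theta_1-\theta_2=O(v_n(\theta_1))\quad\mbox{and}\quad\kappa_1-\kappa_2=O(v_n(\theta_1)\log L).
$$
\end{Lem}
\proof
Suppose first that $\theta_1\geq\theta_2$. By Lemma~\ref{lemmom}, $\|F_i\|_j\asymp j^{\theta_i}$, so we can take $S=CL^{\max(1,\theta_1)}$ in Lemma~\ref{lemodd}. Let $U=U_n(\theta_1)$, $a\in(0,1/6)$, and let $m$ be an odd integer in $[aU,2aU]$. For $j\in\{m,3m\}$,
$$
j\log\frac{4S}{\|F_1\|_j}\leq6aU\left(C+(1-\theta_1)_+\log L+\theta_1\log\frac L{aU}\right)\leq Ca\log(e/a)\,L .
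$$
Fix $a$ so small that this is at most $2L/5$. The means are bounded on $\cF$, so Lemma~\ref{lemodd}(ii) gives $\log\|F_1\|_j-\log\|F_2\|_j=O(U^{-\theta_1})$. By Lemma~\ref{lemmom},
$$
\log\|F_i\|_j=j^{-1}\log\Gamma(1+j\theta_i)+\kappa_i+O(U^\rho).
$$
Subtracting the relations for $j=3m$ and $j=m$ yields $\Lambda_m(\theta_1)-\Lambda_m(\theta_2)=O(v_n(\theta_1))$, hence the first bound. The relation for $j=m$ then gives the second. Since $\theta_1-\theta_2=O(L^{-c})$, we have $v_n(\theta_1)\sim v_n(\theta_2)$, so the order of $\theta_1$ and $\theta_2$ is immaterial.
\CQFD

\noindent The sharp bound rests on the fact that neither tail can dominate the other on any window below the horizon.

\begin{Lem}
\label{lemsharp}
Under the assumptions of Theorem~\ref{thexact}, uniformly over the $F_1,F_2\in\cF$ satisfying (\ref{sym}),
$$
|\theta_1-\theta_2|\leq(2z|\rho|A+o(1))\,T_n(\theta_1)^\rho .
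$$
\end{Lem}
\proof
It suffices to consider a sequence of pairs along which $\theta_1\to\theta\in\Theta$. Fix $y\in(0,1)$, and put $T=yT_n(\theta)$, $\tau=1/\theta$ and $u(t)=(\theta_1-\theta_2)\log t+\kappa_1-\kappa_2$. We claim that, for each $\lambda\in(0,1)$,
\begin{equation}
\label{claim}
|u(\lambda T)|\leq(2A\lambda^\rho+o(1))\,T^\rho .
\end{equation}
Applied at $\lambda$ and $\lambda z^{1/\rho}$, this gives
$$
|\theta_1-\theta_2|\,\frac{\log z}{|\rho|}\leq(2A\lambda^\rho(1+z)+o(1))\,T^\rho,
$$
and the lemma follows by letting $\lambda$ and $y$ tend to $1$.

Suppose that (\ref{claim}) fails. By Lemma~\ref{lemrate}, $\theta_1-\theta_2=O(T^\rho)$. After passing to a subsequence, and exchanging $F_1$ and $F_2$ if necessary, we thus find $\eta>0$ and a nondegenerate closed interval $J\subset(0,1)$ such that
$$
u(t)\geq2At^\rho+3\eta T^\rho\quad\mbox{whenever }t/T\in J .
$$

{\it Step 1: asymmetry of $D$.} Let $h(x)=\Prob(D>x)-\Prob(D<-x)$, and let $Q_i^\pm(t)=t^{\theta_i}\exp(\kappa_i\pm At^\rho)$ be the envelopes of $Q_i$. Take $t/T\in J$ and $x=Q_2^+(t)$. Then $\Prob(D<-x)\leq\Prob(X_2>x)\leq e^{-t}$. Also $Q_1^-(t)\geq xe^{3\eta T^\rho}$, so that $Q_1(t-ctT^\rho)>xe^{\eta T^\rho}$ for a small constant $c$. Since $\theta+\rho>0$, the gap $x(e^{\eta T^\rho}-1)$ exceeds a positive power of $T$. The probability that $X_2$ is larger than this gap is therefore $o(T^\rho)$. Hence
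$$
h(x)\geq(1-o(T^\rho))\,e^{-t+ctT^\rho}-e^{-t}\geq T^\rho e^{-t}.
$$
Put $r=Q_2^+(T)=T^{\theta+o(1)}$. By Lemma~\ref{lemrate}, $Q_i^\pm(Ts)/r\to s^\theta$ locally uniformly in $s>0$, and $Q_i^+(Ts)/r\leq2s^{2\theta}$ for $s\geq1$. Let $I$ be a nondegenerate closed interval in the interior of $\{s^\theta:s\in J\}$. As $|h(x)|\leq\max_i\Prob(X_i>x)$, we obtain
\begin{align}
h(rv)&\geq\exp(-Tv^\tau-o(T))&&\mbox{uniformly on }I,\label{h1}\\
|h(rv)|&\leq\exp(-Tv^\tau+o(T))&&\mbox{uniformly for bounded }v\geq0,\label{h2}\\
|h(rv)|&\leq\exp(-T(v/2)^{\tau/2})&&\mbox{for }v\geq2.\label{h3}
\end{align}
For an odd smooth function $\psi$ whose derivative has polynomial growth,
\begin{equation}
\label{ipp}
\E\psi(D)=\int_0^\infty\psi'(x)h(x)\,dx .
\end{equation}
We shall choose $\psi$ so that (\ref{ipp}) contradicts (\ref{sym}).

{\it Step 2: the case $\theta>1$.} Let $\nu$ be the law of the sum of $2N$ independent uniform variables on $[-\delta/(2N),\delta/(2N)]$. It is carried by $[-\delta,\delta]$, its density is at most $N/\delta$, and its characteristic function is
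$$
K(x)=\left(\frac{\sin(\delta x/(2N))}{\delta x/(2N)}\right)^{2N}\geq0 .
$$
Let $x_1$ be the midpoint of $rI$ and $\psi(x)=2\int s^{-1}\sin(sx)\cos(sx_1)\,d\nu(s)$, so that $\psi'(x)=K(x-x_1)+K(x+x_1)$. By (\ref{sym}),
$$
|\E\psi(D)|\leq\frac{2N}\delta\int_{-\delta}^\delta\min\left(\frac{65\eps_n}{|s|},\E|D|\right)ds=n^{-1/2+o(1)} .
$$
The integrand of (\ref{ipp}) is nonnegative on $rI$, and at least $e^{-T}/2$ for $|x-x_1|\leq1$, by (\ref{h1}). The rest of the half-line contributes at most $Cr(CN/r)^{2N}$ in absolute value, which is $o(1/n)$ because $N/r\to0$. Thus $\E\psi(D)\geq n^{-y/2}-o(1/n)$, a contradiction.

{\it Step 3: the case $\theta<1$.} Apply {\bf (P.1)} to an even continuous function with maximum $3$ and support in $I\cup(-I)$, and take even parts. This gives an integer $k$ and an even polynomial $P$ of degree at most $k$, both independent of $n$, such that $|P(v)|e^{-k\gamma v^\tau}$ is at most $1/2$ on $[0,\infty)\setminus I$ and at least $2$ on a subinterval of $I$. Let $q$ be an even integer with $qk\gamma=T+O(1)$, and $\psi(x)=\int_0^{x/r}P(v)^qdv$.

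By (\ref{ipp}), $\E\psi(D)=\int_0^\infty P(v)^qh(rv)\,dv$. By (\ref{h3}), the integral beyond a sufficiently large constant is $o(1)$. By (\ref{h1}) and (\ref{h2}),
$$
\E\psi(D)\geq2^qe^{-o(T)}-2^{-q}e^{o(T)}-o(1)\to\infty .
$$
On the other hand, $\psi(x)=\sum c_j(x/r)^j$, where $j\leq qk+1$ is odd and $\sum|c_j|\leq C^q=n^{o(1)}$. Lemma~\ref{lemodd}(i) applies with $S=N/\delta$. We have $2S/r=L^{1-\theta+o(1)}$ and $qk\sim yL/(2(1-\theta)\log L)$. Consequently,
$$
|\E\psi(D)|\leq66\eps_nC^q(2S/r)^{qk+1}=n^{(y-1)/2+o(1)}\to0,
$$
again a contradiction.
\CQFD

\subsection{Lemmas for the lower bounds}

Fix $\theta\neq1$ in the interior of $\Theta$, and let $F_0$ be the law with $Q_0(t)=\max(t,2)^\theta$. Call two sequences of pairs $(F,G)$ {\it indistinguishable} if the total variation distance between the corresponding laws of $(Y_1,\dots,Y_n)$ tends to $0$. If their coefficients are $\theta'$ and $\theta''$, the two risks of any estimator then add up to at least $(1-o(1))|\theta'-\theta''|$. We first show that a change of the tail beyond the horizon can be concealed.

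\begin{Lem}
\label{lemhide}
Let $y>1$ and $T=yT_n(\theta)$. Let $F_*$, depending on $n$, satisfy $Q_*=Q_0$ on $(0,T]$ and $Q_*(t)\leq t^\theta(et/T)^{\eta_n}$ for $t\geq T$, where $0\leq\eta_n\to0$. Then there is a law $F_1$ with $dF_1/dF_*=1+O(e^{-cT})$ uniformly, and there are symmetric laws $G_0,G_1$ with $\varphi_{G_i}\geq0.6$ on $[0,1]$, such that $(F_0,G_0)$ and $(F_1,G_1)$ are indistinguishable. The law $G_0$ is fixed, and $F_1=F_*$ if $\theta>1$.
\end{Lem}
\proof
Let $\mu_0,\mu_*,\mu_1$ be the laws $F_0,F_*,F_1$ translated by $-2^\theta$, and let $\varphi_0,\varphi_1$ be the characteristic functions of $\mu_0,\mu_1$. With $p=e^{-2}$ and $\tau=1/\theta$, the law $\mu_0$ has an atom of mass $1-p$ at $0$ and, on $(0,\infty)$, the decreasing density
$$
w(x)=\tau(x+2^\theta)^{\tau-1}\exp(-(x+2^\theta)^\tau).
$$
Let $G_0$ have density $g$ proportional to $(\cosh1-\cos4x)/(1+16x^2)$, so that $g\asymp1/(1+x^2)$. The Fourier transform of the Cauchy density gives
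$$
\varphi_{G_0}(s)=\sinh((1-|s|/4)_+)/\sinh1 .
$$
This function is Lipschitz, vanishes outside $[-4,4]$, and exceeds $0.69$ on $[0,1]$. Since $\mu_0*g\geq(1-p)g$, Plancherel's theorem shows that
\begin{equation}
\label{chi}
\chi^2(\mu_1*G_1,\mu_0*G_0)\leq C\int(|\Delta|^2+|\Delta'|^2),\qquad\Delta=\varphi_0\varphi_{G_0}-\varphi_1\varphi_{G_1}.
\end{equation}
It suffices to make this $o(1/n)$.

If $\theta>1$, take $\mu_1=\mu_*$ and $G_1=G_0$. Then $|\Delta|+|\Delta'|\leq C\int(1+x)\,d|\mu_*-\mu_0|\leq n^{-y/2+o(1)}$ on $[-4,4]$, and we are done. From now on, $\theta<1$.

{\it Step 1: two polynomial inequalities.} Fix $y'\in(1,y)$, and let $m=\lceil y'T_n(\theta)/\gamma\rceil$ and $r=(\gamma m)^\theta$. Put $\|P\|_w=\int_0^\infty|P|w$. If $P$ is a polynomial of degree at most $m$, Markov's inequality for derivatives gives $|P(x)|\leq Cm^2\int_x^{x+1}|P|$. For $0\leq x\leq r$, we have $w\geq\exp(-x^\tau-Cr^{\tau-1})$ on $[x,x+1]$, and $r^{\tau-1}=o(m)$. Hence
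\begin{equation}
\label{nik}
\max_{0\leq x\leq r}|P(x)|e^{-x^\tau}\leq e^{o(m)}\|P\|_w .
\end{equation}
Now let $P$ be odd and $\tilde P(x)=\int P(x-x')\,d\mu_0(x')$. Let $x\geq0$. On $\{x'\leq x\}$, we bound the integrand by {\bf (P.2)} and (\ref{nik}). The set $\{x'>x\}$ contributes at most $\|P\|_w$, because $w$ decreases. This gives
$$
|\tilde P(x)|\leq\exp(m\Phi(x/r)+o(m))\,\|P\|_w .
$$
Let $Q$ be $Q_0$ or $Q_*$. For $t=\gamma mu\geq T$, we have $u\geq y/y'-o(1)$ and $Q(t)/r\leq u^\theta(eu)^{\eta_n}$. The properties of $\Phi$ imply $\Phi(Q(t)/r)-\gamma u\leq-cu$ on this range. Therefore
\begin{equation}
\label{tail}
\int_T^\infty|\tilde P(Q(t)-2^\theta)|\,e^{-t}dt\leq e^{-cm}\|P\|_w .
\end{equation}
Next, since $|P|$ is even and $w$ decreases with total mass $p$,
$$
\iint|P(x-x')|w(x)w(x')\,dx\,dx'=2\int_0^\infty|P(u)|\int_0^\infty w(u+x')w(x')\,dx'\,du\leq2p\|P\|_w .
$$
Thus $\|\tilde P\|_w\geq(1-3p)\|P\|_w$, where $1-3p>1/2$. With $x_T=T^\theta-2^\theta$, (\ref{tail}) yields
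\begin{equation}
\label{bulk}
\int_0^{x_T}|\tilde P|\,w\geq\|P\|_w/2 .
\end{equation}

{\it Step 2: cancelling the odd moments.} The functions $\tilde P$, for $P$ odd of degree at most $m$, form a subspace of $L^1((0,x_T),w\,dx)$. By (\ref{tail}) and (\ref{bulk}), the linear form $\tilde P\mapsto\int\tilde P\,d(\mu_0-\mu_*)$ has norm at most $4e^{-cm}$ on it. By the Hahn--Banach theorem, it equals $\int\tilde Pfw$ for some $f$ which vanishes outside $(0,x_T)$ and satisfies $|f|\leq4e^{-cm}$.

Let $\mu_1$ be the probability measure proportional to $\mu_*+fw\,dx$. Since $\mu_*$ has density $w$ on $(0,x_T)$, we have $d\mu_1/d\mu_*=1+O(e^{-cm})$. Moreover, $\int\tilde P\,d\mu_1$ is proportional to $\int\tilde P\,d\mu_0$, which is zero by symmetry. If $D$ is the difference of independent variables with laws $\mu_1$ and $\mu_0$, its odd moments of order at most $m$ therefore vanish. Let $\Psi(s)=\E\sin(sD)$. As $\|D\|_{m+1}\leq m^{\theta+o(1)}$, Taylor's formula gives, for $|s|\leq4$,
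\begin{equation}
\label{taylor}
|\Psi(s)|+|\Psi'(s)|\leq C^m\,\E|D|^{m+1}/m!\leq m^{-(1-\theta-o(1))m}=n^{-y'/2+o(1)} .
\end{equation}

{\it Step 3: adjusting the noise.} We have $|\varphi_0|\geq1-2p$ and $\int(1+x^2)\,d|\mu_1-\mu_0|\to0$. Hence the even function $\re(\varphi_0/\varphi_1)-1$ tends uniformly to $0$, together with its first two derivatives. Multiply it by a fixed smooth even function with compact support, equal to $1$ on $[-4,4]$. The product is the Fourier transform of an even real function $k_n$ with $\sup_x(1+x^2)|k_n(x)|\to0$. It follows that $|g*k_n|\leq o(1)g$, so that $g+g*k_n$ is the density of a symmetric law $G_1$, with
$$
\varphi_{G_1}=\varphi_{G_0}\re(\varphi_0/\varphi_1).
$$
This exceeds $0.6$ on $[0,1]$. For this choice, $\Delta=-i\varphi_{G_0}\Psi/\bar\varphi_1$. By (\ref{taylor}), the bound (\ref{chi}) is at most $n^{-y'+o(1)}=o(1/n)$.
\CQFD

\noindent The last two lemmas provide the alternatives.

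\begin{Lem}
\label{lemtwo}
Suppose that $\theta>1$ or $|\rho|\leq1$. Let $0<A'<A$, $y>1$, $T=yT_n(\theta)$ and $d=z|\rho|A'T^\rho$. There are two indistinguishable sequences in $\cF\times\cG$ with coefficients $\theta+d$ and $\theta-d$.
\end{Lem}
\proof
Let $Q_\pm=Q_0$ on $(0,T]$ and
\begin{equation}
\label{Qpm}
\log Q_\pm(t)=\theta\log t\pm\{d\log(t/T)+A'(T^\rho-t^\rho)\},\qquad t\geq T .
\end{equation}
These functions are nondecreasing for $n$ large and define laws $F_\pm$. Put $\kappa_\pm=\pm(A'T^\rho-d\log T)$, which tends to $0$. The quantity $|\log Q_\pm(t)-(\theta\pm d)\log t-\kappa_\pm|$ equals $A't^\rho$ for $t\geq T$. For $2\leq t\leq T$, it equals $A'T^\rho|z\log u-1|$, where $u=(t/T)^\rho\geq1$. By concavity, $z\log u\leq z\log z+u-z=1+u$, so it is at most $A't^\rho$. Thus $F_\pm$ satisfy {\bf (A.3)} with the constant $A'$.

Apply Lemma~\ref{lemhide} to $F_*=F_+$ and to $F_*=F_-$. Both resulting pairs are indistinguishable from $(F_0,G_0)$, hence from each other. If $\theta>1$, then $F_1=F_\pm\in\cF$. If $\theta<1$, the bound on $dF_1/dF_*$ shows that $Q_1(t)$ lies between $Q_\pm(t-Ce^{-cT})$ and $Q_\pm(t+Ce^{-cT})$. Therefore $|\log Q_1(t)-\log Q_\pm(t)|\leq Ce^{-cT}/t\leq(A-A')t^\rho$ for $t\geq2$, and again $F_1\in\cF$.
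\CQFD

\begin{Lem}
\label{lemsat}
If $\theta<1$ and $|\rho|<1$, there are two indistinguishable sequences in $\cF\times\cG$ with coefficients $\theta$ and $\theta'$, where $\theta-\theta'\asymp T_n(\theta)^{-\theta}$.
\end{Lem}
\proof
Let $T=2T_n(\theta)$ and $d=c_0T^{-\theta}$, with $c_0>0$ small. For $s\geq0$, put $t(s)=(e^2T)^ds^{1-d}$ and $u(s)=t(s)-s$. On $(0,T]$, $u'\geq(1-d)e^{2d}-1>0$. Define $W$ by $W(0)=0$ and $W'(t(s))=\theta s^{\theta-1}$. Then
$$
W(t)=e^{\kappa'}t^{\theta'},\qquad\theta'=\frac{\theta-d}{1-d},\qquad\kappa'\to0 .
$$
Define $V$ on $[0,u(T)]$ by $V(u(s))=W(t(s))-s^\theta$, and extend it by a constant $V_T$ beyond $u(T)$. As $V'(u(s))=\theta s^{\theta-1}$, the function $V$ is concave and nondecreasing, with $V(0)=0$. Its maximum $V_T=T^\theta(e^{2d}\theta/\theta'-1)$ is at most $1/2$ if $c_0$ is small. Finally, let $q(s)=s^\theta$ for $s\leq T$ and $q(s)=W(s+u(T))-V_T$ for $s>T$. This function is concave, and
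\begin{equation}
\label{supconv}
\max\{q(s)+V(u):\ s,u\geq0,\ s+u=t\}=W(t).
\end{equation}
Indeed, the first order condition holds at $(s,u(s))$ if $t=t(s)\leq t(T)$, and at $(t-u(T),u(T))$ if $t>t(T)$.

For $s\geq T$, we have $q'(s)\leq W'(s)\leq(1+o(1))\theta s^{\theta-1}$ uniformly. Lemma~\ref{lemhide} thus applies to $Q_*(s)=q(\max(s,2))$, and gives $F_1,G_0,G_1$. Let $\zeta$ be $V(E')$ multiplied by an independent random sign, and let $\nu$ be its law. Adding independent copies of $\zeta$ to the observations shows that $(F_0,G_0*\nu)$ and $(F_1*\nu,G_1)$ are indistinguishable. Since $|\zeta|\leq1/2$ and $0.6\cos(1/2)>1/2$, we have $G_0*\nu\in\cG$, and $F'=F_1*\nu$ is carried by $[0,\infty)$.

It remains to check the inequality in {\bf (A.3)} for $F'$. By (\ref{supconv}), for $t\geq2$,
$$
e^{-t}/2\leq\Prob(Q_*(E)+\zeta>W(t))\leq\Prob(E+E'>t-2)\leq te^{2-t}.
$$
The lower bound is the probability that the sign is positive and that $E,E'$ exceed the coordinates of the maximizer in (\ref{supconv}). Replacing $F_*$ by $F_1$ changes the middle term by a factor $1+o(1)$. Hence, for some $t_1$ independent of $n$, the function $Q_{F'}$ associated with $F'$ satisfies
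$$
|\log Q_{F'}(t)-\log W(t)|\leq C\,t^{-1}\log t\leq At^\rho,\qquad t\geq t_1 .
$$
For fixed $s$ and $u$, (\ref{supconv}) gives $\limsup_nV(u)\leq(s+u)^\theta-s^\theta$. Letting $s\to\infty$, we see that $\zeta\to0$ in probability. So $F'\to F_0$ weakly, and both $Q_{F'}$ and $W$ tend to $Q_0$ uniformly on $[2,t_1]$. Thus $F'\in\cF$, with coefficient $\theta'$.
\CQFD

\subsection{Proofs of the main results}

\paragraph{Proof of Theorem~\ref{thcons}.}
Choose $\delta$ as in Lemma~\ref{lemconf}, which is possible by continuity of $\varphi_Y$. By the Borel--Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$. Take $F_1=F$ and $F_2=\hat F_n$. Since $F\in\cC_n$, we have $\|\hat F_n\|_N\leq\|F\|_N+1$, and Lemma~\ref{lemmom} gives $\|D\|_N\leq L^{\theta+o(1)}$. Hence (\ref{sym}) holds, and Lemma~\ref{lemodd} applies with $S=L^{\max(1,\theta)+o(1)}$.

Part~(i) with $j=1$ shows that the mean of $\hat F_n$ tends to that of $F$. For $j\in\{m_n,3m_n\}$, we have $4S/\|F\|_j\leq L$ and $L^j\leq n^{3/8+o(1)}$. Part~(ii) then gives
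\begin{equation}
\label{momhat}
\|\hat F_n\|_j=\|F\|_j+O(1),\qquad j\in\{m_n,3m_n\}.
\end{equation}
Writing $m$ for $m_n$ and using Lemma~\ref{lemmom},
$$
|\Lambda_m(\hat\theta_n)-\Lambda_m(\theta)|\leq\omega_m+\omega_{3m}+\left|\log\frac{\ell(3m\theta)}{\ell(m\theta)}\right|+O\left(\frac1{Q(m)}\right).
$$
The first three terms tend to $0$ under {\bf (A.1)}, by the uniform convergence theorem for slowly varying functions. They are $O(b(m))$ under {\bf (A.2)}. As $\Lambda_m$ is increasing and $\Lambda_m'\geq1$ on $[\theta/2,\infty)$ for large $m$, both assertions follow.
\CQFD

\paragraph{Proof of Corollary~\ref{coquant}.}
Summing {\bf (A.2)} over dyadic intervals shows that $\ell$ has a limit $\ell_\infty\in(0,\infty)$. By Theorem~\ref{thcons}, $\hat\theta_n-\theta=O(L^{-c})$ almost surely. Replacing $\hat\theta_n$ by $\theta$ in $\hat x_{p_n}$ thus changes it by a factor $\exp(O(L^{-c}\log L))$. By (\ref{momhat}) and Lemma~\ref{lemmom}, the resulting quantity is equivalent to $\ell_\infty(\log(1/p_n))^\theta$, hence to $x_{p_n}$.
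\CQFD

\paragraph{Proof of Theorem~\ref{thrate}.}
The means are bounded on $\cF$ and $|\varphi_F(s)|\geq1-|s|\E X$. Lemma~\ref{lemconf} therefore holds with a single $\delta$ on $\cF\times\cG$. On $\Omega_n$, the set $\cF\cap\cC_n$ contains $F$, and Lemma~\ref{lemrate} gives $\tilde\theta_n-\theta=O(v_n(\theta))$ uniformly. The complement of $\Omega_n$ contributes $o(1/n)$ to the risk, since $\tilde\theta_n\in\Theta$.

For the lower bound, take $\theta\neq1$ in the interior of $\Theta$. Under the stated assumptions, Lemma~\ref{lemtwo} applies if $|\rho|\leq\theta$, and Lemma~\ref{lemsat} applies if $|\rho|>\theta$. In both cases the two coefficients are at a distance of order $v_n(\theta)$ from each other, and the values of $v_n$ at these coefficients are equivalent to $v_n(\theta)$.
\CQFD

\paragraph{Proof of Theorem~\ref{thexact}.}
On $\Omega_n$, Lemmas~\ref{lemrate} and~\ref{lemsharp} show that the coefficients of the members of $\cF\cap\cC_n$ form a set of diameter at most $(2z|\rho|A+o(1))T_n(\theta)^\rho$. This set contains $\theta$, so $|\tilde\theta_n-\theta|$ is at most half of this bound. Conversely, Lemma~\ref{lemtwo} gives $\liminf R_n(T_n^\rho)\geq z|\rho|A'y^\rho$. It remains to let $A'\uparrow A$ and $y\downarrow1$.

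Without noise, use the laws $F_\pm$ of (\ref{Qpm}) with $T=yL$ and $y>1$. The laws of the two samples are within $ne^{-T}\to0$ in total variation, which gives the lower bound. For the upper bound, let $\lambda\in(0,1)$, $t_1=\lambda L$, $t_2=z^{1/\rho}t_1$, and let $Z_i$ be the $\lceil ne^{-t_i}\rceil$th largest observation. By Chebyshev's inequality, $Z_i=Q(t_i+O(n^{-c}))$ outside an event of probability $O(n^{-c})$. The projection of $\log(Z_1/Z_2)/\log(t_1/t_2)$ on $\Theta$ thus has risk at most
$$
(1+o(1))\frac{A(t_1^\rho+t_2^\rho)}{\log(t_1/t_2)}=(z|\rho|A+o(1))(\lambda L)^\rho .
$$
Letting $\lambda\uparrow1$ completes the proof.
\CQFD

\paragraph{Proof of Proposition~\ref{propos}.}
Let $k=\lfloor n^a\rfloor$, and let $G$ be the Student law with $\alpha<(1-a)/a$ degrees of freedom and density $g$. Choose $u$ with $\Prob(\xi>u)=2k/n$, so that $u\asymp(n/k)^{1/\alpha}$. Since $Y\geq\xi$, both samples have at least $k$ points above $u$ with probability tending to $1$. It therefore suffices to compare the samples $\max(Y_i,u)$ and $\max(\xi_i,u)$. As $X$ has moments of all orders,
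$$
|\E g(x-X)-g(x)|\leq\E X\sup_{[x/2,x]}|g'|+g(0)\,\Prob(X>x/2)=O(x^{-\alpha-2})
$$
as $x\to\infty$. The total variation distance between these two samples is thus $O(nu^{-\alpha-1})=O(k(k/n)^{1/\alpha})$, which tends to $0$.
\CQFD

\paragraph{Proof of Proposition~\ref{propgauss}.}
Take $\theta<\theta'<1/2$, with $\theta$ in the interior of $\Theta$. Let $m=\lceil2L/((1-2\theta')\log L)\rceil$ and $T=Km$, with $K$ a large constant. Let $F_*$ be the law $F_+$ of (\ref{Qpm}) for this $T$, with $A'=A/2$. We keep the notation of the proof of Lemma~\ref{lemhide}, with $r=(\gamma m)^\theta$.

For every polynomial $P$ of degree at most $m$, (\ref{nik}) and the extremal growth of the Chebyshev polynomials give $|P(x)|\leq(Cx/r)^m\|P\|_w$ for $x\geq r$. If $K$ is large enough, (\ref{tail}) and (\ref{bulk}) therefore hold with $P$ in place of $\tilde P$. The Hahn--Banach argument now gives a law $\mu_1=\mu_*+fw\,dx$ with the same moments as $\mu_0$ of orders $0,\dots,m$. We have $Q_1=Q_*$ on $[T,\infty)$ and $\log(Q_1/Q_*)=O(e^{-cm})$ on $[2,T]$. So $F_1\in\cF$, with coefficient $\theta+z|\rho|A'T^\rho$.

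The density of $\mu_0*G$ is at least $1-p$ times that of $G$. Expanding in Hermite polynomials as in~\cite{WY},
$$
\chi^2(\mu_1*G,\mu_0*G)\leq\frac1{1-p}\sum_{j>m}\frac1{j!}\left(\int x^jd(\mu_1-\mu_0)\right)^2\leq\sum_{j>m}C^jj^{-(1-2\theta')j}=o(1/n).
$$
Hence $(F_0,G)$ and $(F_1,G)$ are indistinguishable, and $T\asymp L/\log L$ gives the result.
\CQFD

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}
\hline
Noise&Parameters&Minimax risk\\
\hline\hline
None&$\theta>0$, $\rho<0$&$\sim z|\rho|A\,(\log n)^\rho$\\
\hline
Unknown, symmetric&$\theta>\max(1,|\rho|)$&$\sim z|\rho|A\,(\frac12\log n)^\rho$\\
&$|\rho|<\theta=1$&$\asymp(\log n)^\rho$\\
&$|\rho|<\theta<1$&$\sim z|\rho|A\left(\frac{\gamma_\theta\log n}{2(1-\theta)\log\log n}\right)^\rho$\\
&$\theta\leq|\rho|<1$&$\asymp\left(\frac{\log n}{\log\log n}\right)^{-\theta}$\\
\hline
\end{tabular}
\end{center}
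\caption{Minimax risks for the Weibull tail-coefficient, in the sense of Theorems~\ref{thrate} and~\ref{thexact}}
\label{tab}
\end{table}

\end{document}
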